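# Identifiability in Network Component Analysis by a Dimension Count: Correction and Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Component Analysis (NCA) seeks to recover a mixing matrix and its input signals from their product, given the positions at which the matrix must vanish. This paper revisits the Generalized Identifiability theorem of Boscolo, Sabatti, Liao and Roychowdhury, for noiseless outputs of $L\ge2$ linearly independent inputs. I) The theorem is false as stated: a connected network with four regulators and six genes meets its hypotheses and is not identifiable for any choice of coefficients. II) The corrected statement is proved from first principles. For independent, continuously distributed coefficients, the factors are almost surely unique up to scaling if and only if, after any one regulator and its targets are deleted, every $r$ of the remaining regulators still control at least $r$ genes. This covers every connectivity pattern for which the original conclusion holds. III) The criterion is equivalent to the known matching criterion of Fritzilas, Milanič, Rahmann and Rios-Solis. The contribution is the proof, which rests on one dimension count and uses no matchings, determinants or marriage theorem.

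**Index Terms**

System identification, Network models, Matrix factorization, Generic rank.

## I. INTRODUCTION

Gene expression assays record the outputs of a regulatory network, while the activities of the transcription factors that drive it remain hidden. In a linear model, the data form the product of two unknown matrices. NCA [1], [2] uses prior knowledge of absent regulatory links to separate the two factors. The basic question is which patterns of absent links make this possible.

The available answers fall into two groups, algebraic and combinatorial. The algebraic answer of Liao *et al.* [2] requires certain submatrices of the mixing matrix to have full column rank. Conditions of this kind have a long history in factor analysis [3]. They involve the unknown coefficients, whereas a combinatorial answer involves only the network.

The main theorem of Boscolo *et al.* [1, Theorem 2] proposes a combinatorial answer: count the zeros in each column, and compare the column supports in pairs. Fritzilas *et al.* [4] used structural rank to obtain an exact characterization by bipartite matchings; see also [5]. Leeb [6] gave an elementary proof that pairwise comparison is decisive under an additional rank assumption on each group of rows with a common pattern.

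The theorem of [1] cannot be proved as written, because it is false. In this paper we exhibit a counterexample, replace the hypothesis by the necessary and sufficient one, and give a short proof of the result.

The simplest route to the corrected theorem that we know is the one through structural rank, and it has four ingredients. Hall's theorem [7] turns a counting hypothesis into matchings. A determinant expansion turns each matching into a nonzero polynomial [8]. A nonzero polynomial almost surely does not vanish. Finally, the rank condition of [2] yields uniqueness. We replace the first three ingredients by a dimension count, whose only probabilistic input is that a random vector misses a given proper subspace. The fourth is reproved in a few lines, so no earlier result is assumed.

Several ideas are borrowed. The criterion, in its matching form, belongs to [4], and the passage from rank to uniqueness follows [2]. Placing a generic point in each of several subspaces is a standard device, used notably by Lovász [9]. Our dimension count amounts to a direct proof of a generic form of Rado's theorem on independent representatives [10]. The construction of a second factorization is also standard; its two-column form appears in [6].

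Section II fixes the model. Section III gives the counterexample and the corrected theorem, and relates the latter to the earlier criteria. Section IV discusses the scope of the result. The proofs are in the Appendix.

## II. THE MODEL

Consider $N$ genes, $L\ge2$ regulators and $M$ samples, related by

$$E=AP. \tag{1}$$

The real $N\times L$ matrix $A$ has columns $\mathbf a_1,\dots,\mathbf a_L$. The rows $p_1,\dots,p_L$ of the real $L\times M$ matrix $P$ are the input signals. As in the theorem of [1], there is no noise and the signals are linearly independent, so that $\operatorname{rank}P=L$.

*Definition 1 (Regulatory Pattern):* A pattern $\mathcal R_0$ assigns to each regulator $j$ a set $S_j\subseteq\{1,\dots,N\}$ of target genes. Let $V_j\subseteq\mathbb R^N$ be the space of vectors that vanish outside $S_j$. We write $A\in\mathcal R_0$ if $\mathbf a_j\in V_j$ for all $j$. For a set $K$ of regulators, we put $S(K)=\bigcup_{k\in K}S_k$.

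A *random mixing matrix* is a matrix $A\in\mathcal R_0$ whose entries $a_{nj}$, $n\in S_j$, are independent and have continuous distributions, meaning that no single value has positive probability. This is the model used in [1, Appendix A].

*Definition 2 (Essential Uniqueness):* A pair $(A,P)$ with $A\in\mathcal R_0$ is *essentially unique* if every pair $(\tilde A,\tilde P)$ of the same sizes, with $\tilde A\in\mathcal R_0$ and $\tilde A\tilde P=AP$, satisfies

$$\tilde A=AX^{-1},\qquad \tilde P=XP$$

for some nonsingular diagonal matrix $X$.

No rank or genericity assumption is placed on the competing pair. The omitted case $L=1$ is immediate: a nonzero rank-one product determines its factors up to a scalar, so the pair is essentially unique exactly when $\mathbf a_1\ne0$.

## III. NETWORK IDENTIFIABILITY CRITERIA

### A. Failure of the Pairwise Criterion

Theorem 2 of [1] asserts essential uniqueness, for a random mixing matrix and linearly independent signals, under three hypotheses:

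- (H1) $N\ge L$;
- (H2) $N-|S_j|\ge L-1$ for every $j$;
- (H3) $S_k\not\subseteq S_j$ whenever $k\ne j$.

Consider the pattern

$$
A=\begin{pmatrix}
a_{11}&a_{12}&0&0\\
a_{21}&0&a_{23}&0\\
a_{31}&0&0&a_{34}\\
0&a_{42}&a_{43}&0\\
0&0&0&a_{54}\\
0&0&0&a_{64}
\end{pmatrix}. \tag{2}
$$

Here $N=6$ and $L=4$. The columns have $3,4,4,3$ zeros, and no support contains another, so (H1)–(H3) hold. Suppose that the displayed coefficients are nonzero, as they are almost surely. The network is then connected and $A$ has full column rank. However,

$$\mathbf v=a_{43}\mathbf a_2-a_{42}\mathbf a_3=(a_{43}a_{12},\,-a_{42}a_{23},\,0,0,0,0)^T$$

lies in $V_1$. For any $t\neq0$, make the three replacements

$$\mathbf a_1\to\mathbf a_1+t\mathbf v,\qquad p_2\to p_2-ta_{43}p_1,\qquad p_3\to p_3+ta_{42}p_1 .$$

They preserve both the pattern and the product $AP$. The new second signal is not a multiple of any original signal, so the asserted conclusion fails. For small $t$ every entry of $A$ keeps its sign, so known signs do not remove the ambiguity.

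The error in [1, Appendix A] is the claim that a random submatrix with at least as many rows as columns, and with no identically zero column, almost surely has full column rank. Deleting column 1 and rows 1–3 from (2) leaves

$$\begin{pmatrix}a_{42}&a_{43}&0\\0&0&a_{54}\\0&0&a_{64}\end{pmatrix},$$

which has no zero column but has rank two.

### B. The Exact Criterion

In (2), regulators 2 and 3 have only one target between them outside $S_1$. The next definition excludes this kind of shortage.

*Definition 3 (Counting Condition):* A pattern satisfies the *counting condition* if

$$|S(K)\setminus S_j|\ \ge\ |K| \tag{3}$$

for every regulator $j$ and every set $K$ of regulators with $j\notin K$.

In graph terms, delete any regulator together with its targets. Each group of remaining regulators must then control at least as many genes as it has members.

*Theorem 1 (Exact Generic Identifiability):* Let $\mathcal R_0$ be a pattern with $L\ge2$ regulators.

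- a) If the counting condition holds, then almost surely a random mixing matrix $A$ makes $(A,P)$ essentially unique for every $P$ of rank $L$.
- b) If the counting condition fails, then $(A,P)$ is not essentially unique for any $A\in\mathcal R_0$ and any $P$ of rank $L$.

Appendix A contains the proof. By part b), no weaker hypothesis on the pattern can suffice. Part a) therefore includes every pattern for which the assertion of [1] is true.

### C. Relation to Earlier Criteria

The matching criterion of [4], in the form recorded in [5], follows from the same proof.

*Corollary 1 (Matching Form):* For $L\ge2$, the counting condition holds if and only if, for every $j$, the regulators $k\ne j$ can be assigned distinct genes $n_k\in S_k\setminus S_j$.

Thus the condition can be tested with $L$ bipartite matching computations. The next statement locates the hypotheses of [1] among the inequalities (3).

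*Proposition 1 (Scope of the Pairwise Criterion):* Let $L\ge2$.

- a) The counting condition implies (H1)–(H3).
- b) Hypothesis (H3) is the case $|K|=1$ of (3). If every gene has a regulator, (H2) is the case $|K|=L-1$. Hence the theorem of [1] is true when $L\le3$ and every gene has a regulator.
- c) For every $L\ge4$ and every $r$ with $2\le r\le L-2$, there is a pattern in which every gene has a regulator, (H1)–(H3) hold, and (3) fails for $|K|=r$ and for no other size.

The hypotheses of [1] thus test the two extreme sizes of $K$, and none of the intermediate sizes can be dropped. Both statements are proved in Appendix B.

## IV. DISCUSSION

The proof of Theorem 1 shows what a loss of identifiability means. For a generic mixing matrix, a combination of other columns can fit inside the support of column $j$ only if those columns have too few targets outside that support. The columns occurring in the combination themselves form the violating set $K$, so no matching or extremal set has to be constructed.

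The independence of the coefficients can be relaxed. Applying Theorem 1 to Gaussian entries shows that the exceptional matrices lie in a set of Lebesgue measure zero. Part a) therefore also holds for any joint density on the permitted entries, including one that prescribes their signs.

The sub-network selection procedure of [1] relies on the pairwise test, which by (2) does not certify identifiability. The test in Corollary 1 does so, for generic coefficients and linearly independent signals. We make no claim about the particular *E. coli* sub-networks analyzed in [1], or about estimation from noisy data.

## APPENDIX

### A. Proof of Theorem 1

**Part a).**

*Step 1: A subspace built without column $k$ contains that column only if it contains all of $V_k$.* Fix $j\ne k$ and a set $I$ of regulators with $k\notin I$. Put $W=V_j+\operatorname{span}\{\mathbf a_i:i\in I\}$. We claim that almost surely

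$$\mathbf a_k\in W\quad\Longrightarrow\quad V_k\subseteq W. \tag{4}$$

Condition on all columns other than $\mathbf a_k$, which fixes $W$. If $V_k\not\subseteq W$, choose a linear form $f$ that vanishes on $W$ but not on $V_k$. Then $f(\mathbf a_k)$ involves some entry $a_{nk}$, $n\in S_k$, with a nonzero coefficient. Given the other entries, it vanishes for just one value of $a_{nk}$. Hence $\mathbf a_k\in W$ has probability zero, which proves the claim.

There are finitely many triples $(j,k,I)$, so almost surely (4) holds for all of them. Fix such a matrix $A$.

*Step 2: The dimension count.* We show that for every $j$ and every $x\in\mathbb R^L$,

$$Ax\in V_j\quad\Longrightarrow\quad x_k=0\ \text{ for all }k\ne j. \tag{5}$$

Suppose that $Ax\in V_j$ and that $K=\{k\ne j:x_k\ne0\}$ is nonempty. Put

$$U=V_j+\operatorname{span}\{\mathbf a_k:k\in K\}.$$

Since $\mathbf a_j\in V_j$, we have $\sum_{k\in K}x_k\mathbf a_k\in V_j$. All coefficients in this relation are nonzero, so any one of the generators $\mathbf a_k$ can be omitted without changing $U$.

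This has two consequences. First, $\dim U\le|S_j|+|K|-1$. Second, (4) with $I=K\setminus\{k\}$ gives $V_k\subseteq U$ for every $k\in K$. Thus $U$ contains every coordinate vector indexed by $S_j\cup S(K)$, and

$$|S_j|+|S(K)\setminus S_j|\ \le\ \dim U\ \le\ |S_j|+|K|-1 .$$

This contradicts (3) and proves (5).

*Step 3: Uniqueness.* If $Ax=0$, then (5) with $j=1$ and $j=2$ gives $x=0$. So $A$ has rank $L$.

Let $P$ have rank $L$, and let $\tilde A\tilde P=AP$ with $\tilde A\in\mathcal R_0$. The column space of $AP$ is that of $A$. It has dimension $L$ and lies in the span of the $L$ columns of $\tilde A$. Hence $A$ and $\tilde A$ have the same column space, and $\tilde A=AY$ with $Y$ nonsingular. Column $j$ of $AY$ lies in $V_j$, so $Y$ is diagonal by (5). Cancelling $A$ in $AY\tilde P=AP$ gives $\tilde P=Y^{-1}P$. Take $X=Y^{-1}$.

**Part b).** Let $(j,K)$ violate (3), and let $A\in\mathcal R_0$. Outside $S_j$, the $|K|$ columns $\mathbf a_k$, $k\in K$, are supported on a common set of fewer than $|K|$ rows. Their restrictions to the rows outside $S_j$ are therefore linearly dependent. So there is an $x\ne0$, supported on $K$, with $Ax\in V_j$.

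Replace $\mathbf a_j$ by $\mathbf a_j+Ax$, and replace $p_k$ by $p_k-x_kp_j$ for each $k\in K$. The pattern is preserved, and the product changes by

$$(Ax)p_j-\sum_{k\in K}x_k\mathbf a_kp_j=0 .$$

For any $k$ with $x_k\neq0$, the new $k$th signal is not a multiple of $p_k$, because $p_j$ and $p_k$ are linearly independent. Hence $(A,P)$ is not essentially unique. ∎

*Remark:* Property (5) says that deleting column $j$ and the rows in $S_j$ leaves a matrix of rank $L-1$. This is the non-redundancy condition of [2]. Step 3 uses nothing else about $A$, so it also proves the deterministic theorem of [2], restated as [1, Theorem 1], for $L\ge2$.

### B. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Given the assignment for $j$, the genes $n_k$, $k\in K$, are $|K|$ distinct members of $S(K)\setminus S_j$. This gives (3).

Conversely, assume the counting condition. Steps 1 and 2, applied to Gaussian entries, provide an $A\in\mathcal R_0$ satisfying (5). For each $j$, deleting column $j$ and the rows in $S_j$ leaves a matrix with a nonzero minor of order $L-1$. Any nonzero term in the expansion of that minor assigns distinct genes $n_k\in S_k\setminus S_j$ to the regulators $k\ne j$. ∎

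*Proposition 1.* a) Taking $K=\{k\}$ in (3) gives (H3). Taking for $K$ all regulators other than $j$ gives $N-|S_j|\ge|S(K)\setminus S_j|\ge L-1$, which is (H2). By (H3) every $S_j$ is nonempty, so $N\ge L$.

b) For $K=\{k\}$, inequality (3) says exactly that $S_k\not\subseteq S_j$. If every gene has a regulator and $K$ consists of all regulators other than $j$, then $|S(K)\setminus S_j|=N-|S_j|$. When $L\le3$, there are no other sizes of nonempty $K$, so Theorem 1 applies.

c) Take a graph consisting of a cycle of length $r+1$ and $L-r-1$ isolated edges. Let its vertices be the genes and its edges the regulators, each edge controlling its two endpoints. Then $N=2L-r-1\ge L+1$ and $|S_j|=2$, so (H1) and (H2) hold. Distinct edges have distinct pairs of endpoints, so (H3) holds.

With $J=K\cup\{j\}$, inequality (3) says that the edges in $J$ cover at least $|J|+1$ vertices. If $J$ does not contain the whole cycle, it is a nonempty forest and the inequality holds. If $J$ consists of the cycle and $m$ isolated edges, it covers $|J|+m$ vertices. Thus (3) fails exactly when $J$ is the cycle, in which case $|K|=r$. ∎
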